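# A short convergence proof for the mini-batch stochastic Nesterov's smoothing method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Wang and Shao introduced the mini-batch stochastic Nesterov's smoothing (MSNS) method and stated an explicit bound on its expected duality gap. We give a short, self-contained proof of their theorem, with the same algorithm, parameters and constants. The proof consists of one elementary lemma on perturbed minimizers and one telescoping sum, valid along every sample path. It also avoids an interchange of minimum and expectation in the original argument, which we show by an example to be invalid.

**Keywords** Convex stochastic programming · Nesterov's smoothing method · Mini-batch · Duality gap · Complexity

## 1 Introduction

We are concerned with the convex composite problem

$$\psi^*:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\},\qquad h(x):=\max_{u\in U}\{\langle Ax,u\rangle-Q(u)\}.\tag{1}$$

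Here $X$ and $U$ are nonempty compact convex subsets of Euclidean spaces, $f$ is convex with $L_f$-Lipschitz gradient on $X$, $A\neq0$ is linear, and $Q$ is continuous and convex on $U$. Nesterov [1] constructed a smooth approximation $h_\mu$ of $h$, which is recalled in Section 2. The gradient of $\psi_\mu:=f+h_\mu$ is accessible through a stochastic oracle ($\mathcal{SO}$). Given $x$, the oracle draws an independent copy of a random vector $\xi$ and returns a vector $\nabla\Psi_\mu(x,\xi)$.

**Assumption 1.** There is $\sigma>0$ such that, for all $\mu>0$ and $x\in X$,

$$E[\nabla\Psi_\mu(x,\xi)]=\nabla\psi_\mu(x),\qquad E\big[\|\nabla\Psi_\mu(x,\xi)-\nabla\psi_\mu(x)\|^2\big]\le\sigma^2 .$$

Stochastic versions of Nesterov's gradient schemes were analyzed by Lan [2] and Devolder [3], and Cohen et al. [4] gave a particularly short analysis of a dual averaging variant. Smoothing was combined with stochastic approximation in [5], among other works. In 2021, Wang et al. [6] proposed the MSNS method for (1). Their main theorem, Theorem 1 below, bounds the expected duality gap and gives the iteration complexity $O(1/\epsilon^2)$. We know of no argument for this theorem other than the one in [6]. The results of [4], and those for the later and faster method in [7], concern different recursions and the primal error only.

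The distinction between the primal error and the duality gap matters. The usual analysis puts the noisy gradients into an estimate function, which produces terms $\langle\delta_k,x\rangle$ that are linear in the gradient errors $\delta_k$. These terms have mean zero for a fixed $x$, but the duality gap requires an $x$ that depends on all the samples. The proof in [6] passes from a fixed point to a random one, and that step is not valid (see Section 4). A similar issue for another method was corrected by Alacaoglu et al. [8]. The standard remedy, due to Nemirovski et al. [9], adds an auxiliary sequence to the proof and a further term to the bound.

In this paper we build the estimate function from the *exact* gradients. Both subproblems of the method are then linear perturbations of noise-free problems, and one lemma handles both. The noise enters the resulting bound only through squared norms, so we can minimize over $x$ first and take a single expectation at the end. Compared with [6], the proof dispenses with the Lipschitz property of the projected gradient from [10], the stochastic function values, and the induction through conditional expectations. No auxiliary sequence is needed either.

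Several ingredients are borrowed. The estimate function, the trial point $w$ in Proposition 1 and the averaged dual point are due to Nesterov [1]. Absorbing noise into a proximal term is standard, see [2]. The treatment of the first step size and the final balancing of parameters follow [6]. Comparing a dual averaging step with an error-free one through the accumulated error appears in [11] for communication errors and in [12] for compression errors. Our contribution is to apply this view to the sampling noise, and to observe that the MSNS step sizes leave enough room to absorb it.

The paper proceeds as follows. Section 2 proves the perturbation lemma and derives from it the required facts on smoothing. Section 3 proves the convergence theorem. Section 4 gives the example.

## 2 Preliminaries

Define the saddle function and the dual objective of (1) by

$$K(x,u):=f(x)+\langle Ax,u\rangle-Q(u),\qquad \phi(u):=\min_{x\in X}K(x,u).$$

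The function $K$ is concave in $u$, and $\phi(u)\le K(x,u)\le\psi(x)$. Hence the duality gap $\psi(x)-\phi(u)$ is at least $\psi(x)-\psi^*\ge0$.

A function $P$ is $\kappa$-strongly convex on a convex set $V$, where $\kappa>0$, if

$$P(\lambda v+(1-\lambda)b)\le\lambda P(v)+(1-\lambda)P(b)-\tfrac\kappa2\lambda(1-\lambda)\|v-b\|^2$$

for all $v,b\in V$ and $\lambda\in(0,1)$. If $b$ minimizes $P$ on $V$, the left-hand side is at least $P(b)$. Rearranging, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives

$$P(b)+\tfrac\kappa2\|v-b\|^2\le P(v),\qquad v\in V.\tag{2}$$

**Lemma 1.** *Let $P$ be continuous and $\kappa$-strongly convex on a compact convex set $V$, with minimum value $P^*$. Let $b$ minimize $P+\langle e,\cdot\rangle$ on $V$. Then for every $v\in V$,*

$$\text{(a)}\quad P(b)\le P(v)+\frac{\|e\|^2}{2\kappa},\qquad\qquad \text{(b)}\quad \frac\kappa4\|v-b\|^2\le P(v)-P^*+\frac{\|e\|^2}{\kappa}.$$

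*Proof.* Applying (2) to $P+\langle e,\cdot\rangle$ gives

$$P(b)+\tfrac\kappa2\|v-b\|^2\le P(v)+\langle e,v-b\rangle .$$

For (a), use $\langle e,v-b\rangle\le\frac\kappa2\|v-b\|^2+\frac1{2\kappa}\|e\|^2$. For (b), use $\langle e,v-b\rangle\le\frac\kappa4\|v-b\|^2+\frac1\kappa\|e\|^2$ and $P(b)\ge P^*$. ∎

As in [1, 6], we fix two continuous prox-functions. The first, $d$, is $\sigma_d$-strongly convex on $X$, satisfies $0\le d\le D$ with $D>0$, and vanishes at the center $x_0\in X$. By (2),

$$\tfrac12\|x-x_0\|^2\le D/\sigma_d,\qquad x\in X.\tag{3}$$

The second, $\omega$, is $\sigma_\omega$-strongly convex on $U$, with minimum $0$ and maximum $\Omega>0$. For $\mu>0$, let

$$h_\mu(x):=\max_{u\in U}\{\langle Ax,u\rangle-Q(u)-\mu\omega(u)\},\qquad L:=L_f+\frac{\|A\|^2}{\mu\sigma_\omega},\tag{4}$$

and let $u_\mu(x)$ be the unique maximizer. Since $\omega\le\Omega$, we have $\psi\le\psi_\mu+\mu\Omega$. The next lemma goes back to [1]. We include a proof because it follows directly from Lemma 1.

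**Lemma 2.** *The function $\psi_\mu$ is differentiable. For $x,y\in X$, its linearization $\ell(y;x):=\psi_\mu(x)+\langle\nabla\psi_\mu(x),y-x\rangle$ satisfies*

$$\ell(y;x)\le\psi_\mu(y)\le\ell(y;x)+\tfrac L2\|y-x\|^2,\tag{5}$$

$$\ell(y;x)\le K(y,u_\mu(x)).\tag{6}$$

*Proof.* In Lemma 1 take $V=U$, $P(u)=Q(u)+\mu\omega(u)-\langle Ay,u\rangle$, $\kappa=\mu\sigma_\omega$ and $e=A(y-x)$. Then $b=u_\mu(x)$, $-P^*=h_\mu(y)$ and $-P(b)=h_\mu(x)+\langle A^Tb,y-x\rangle$. By part (a),

$$0\le h_\mu(y)-h_\mu(x)-\langle A^Tb,y-x\rangle\le\frac{\|A\|^2}{2\mu\sigma_\omega}\|y-x\|^2 .$$

This holds for all $x,y$ in the ambient space, so $\nabla h_\mu(x)=A^Tb$. Adding

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac{L_f}2\|y-x\|^2$$

gives (5). Finally, $\ell(y;x)\le f(y)-P(b)=K(y,b)-\mu\omega(b)\le K(y,b)$, which is (6). ∎

## 3 Mini-batch Stochastic Nesterov's Smoothing Method

At iteration $k$, the method holds a point $x_k$ determined by the earlier samples, and draws $m$ new samples $\xi_{k,1},\dots,\xi_{k,m}$. We write

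$$g_k:=\frac1m\sum_{j=1}^m\nabla\Psi_\mu(x_k,\xi_{k,j}),\qquad \delta_k:=g_k-\nabla\psi_\mu(x_k),\qquad S_k:=\sum_{i=0}^{k-1}\delta_i,$$

with $S_0=0$. The following standard fact is all the probability we need.

**Lemma 3.** *Under Assumption 1, $E[\|\delta_k\|^2]\le\sigma^2/m$ and $E[\|S_k\|^2]\le k\sigma^2/m$.*

*Proof.* Conditionally on all samples drawn before it, each error $\nabla\Psi_\mu(x_i,\xi_{i,j})-\nabla\psi_\mu(x_i)$ has mean zero and second moment at most $\sigma^2$. Distinct errors are therefore orthogonal in expectation. The vector $m\delta_k$ is a sum of $m$ of them, and $mS_k$ is a sum of $km$ of them. ∎

We now state the method of [6]. In Step 3 we have doubled the objective and dropped its additive constants, which does not change $z_k$. The starting point is the center $x_0$, as in the analysis of [6] (see (11) and (28) there).

**Algorithm 1.** Given $\mu>0$, an iteration limit $N\ge0$ and a batch size $m\ge1$, put $M_k:=L\sqrt{(k+1)/2}$. For $k=0,\dots,N$:

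1. Compute $g_k$ by $m$ calls to the $\mathcal{SO}$ at $x_k$.
2. $y_k=\arg\min_{y\in X}\big\{\langle g_k,y-x_k\rangle+\frac{M_k}2\|y-x_k\|^2\big\}$.
3. $z_k=\arg\min_{x\in X}\big\{\frac{2L}{\sigma_d}d(x)+\sum_{i=0}^k\langle g_i,x\rangle\big\}$.
4. $x_{k+1}=\frac1{k+2}z_k+\frac{k+1}{k+2}y_k$.

**Output:** $\widehat x=y_N$.

The dual point associated with a run is

$$\widehat u:=\frac1{N+1}\sum_{k=0}^Nu_\mu(x_k)\in U .$$

The main estimate is deterministic.

**Proposition 1.** *For every realization of the samples,*

$$(N+1)\big[\psi_\mu(\widehat x)-\phi(\widehat u)\big]\le\frac{(6-\sqrt2)LD}{2\sigma_d}+\sum_{k=0}^NB_k,\qquad B_k:=\frac{2(k+1)\|\delta_k\|^2+\|S_k\|^2}{4M_k}.$$

*Proof.* Let $\ell_k:=\ell(\cdot\,;x_k)$ and

$$P_k:=\frac{2L}{\sigma_d}\,d+\sum_{i=0}^{k-1}\ell_i,\qquad P_k^*:=\min_{x\in X}P_k(x).$$

Each $P_k$ is $2L$-strongly convex, and $P_0^*=0$. Put $y_{-1}=z_{-1}=x_0$. For every $k\in\{0,\dots,N\}$, the algorithm says that

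- $y_k$ minimizes $\ell_k+\frac{M_k}2\|\cdot-x_k\|^2+\langle\delta_k,\cdot\rangle$ on $X$;
- $z_{k-1}$ minimizes $P_k+\langle S_k,\cdot\rangle$ on $X$;
- $(k+1)x_k=z_{k-1}+ky_{k-1}$.

Fix $x\in X$ and let $w:=(x+ky_{k-1})/(k+1)\in X$. By (5), and then by Lemma 1(a) with $\kappa=M_k$, $e=\delta_k$, $b=y_k$ and $v=w$,

$$\begin{aligned}\psi_\mu(y_k)-\frac{L-M_k}2\|y_k-x_k\|^2&\le\ell_k(y_k)+\frac{M_k}2\|y_k-x_k\|^2\\&\le\ell_k(w)+\frac{M_k}2\|w-x_k\|^2+\frac{\|\delta_k\|^2}{2M_k}.\end{aligned}$$

Here $w-x_k=(x-z_{k-1})/(k+1)$. Moreover $(k+1)\ell_k(w)\le\ell_k(x)+k\psi_\mu(y_{k-1})$, because $\ell_k$ is affine and $\ell_k\le\psi_\mu$. Multiplying by $k+1$, we get

$$(k+1)\psi_\mu(y_k)-k\psi_\mu(y_{k-1})\le\ell_k(x)+\frac{M_k\|x-z_{k-1}\|^2}{2(k+1)}+\frac{(k+1)\|\delta_k\|^2}{2M_k}+C_k,\tag{7}$$

where $C_k:=\frac12(k+1)(L-M_k)\|y_k-x_k\|^2$.

Next, Lemma 1(b) with $\kappa=2L$, $e=S_k$ and $b=z_{k-1}$ gives

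$$\frac L2\|x-z_{k-1}\|^2\le P_k(x)-P_k^*+\frac{\|S_k\|^2}{2L}.$$

Multiply this by $\frac{M_k}{(k+1)L}=\frac L{2M_k}=\frac1{\sqrt{2(k+1)}}<1$. Since $P_k(x)-P_k^*\ge0$, we obtain

$$\frac{M_k\|x-z_{k-1}\|^2}{2(k+1)}\le P_k(x)-P_k^*+\frac{\|S_k\|^2}{4M_k}.\tag{8}$$

Substituting (8) into (7), using $P_k+\ell_k=P_{k+1}$ and minimizing over $x\in X$ yields

$$(k+1)\psi_\mu(y_k)-k\psi_\mu(y_{k-1})\le P_{k+1}^*-P_k^*+B_k+C_k .$$

For $k\ge1$ we have $M_k\ge L$, so $C_k\le0$. Summing over $k$ therefore gives

$$(N+1)\psi_\mu(y_N)\le P_{N+1}^*+C_0+\sum_{k=0}^NB_k .$$

By (3), $C_0\le(1-\frac1{\sqrt2})LD/\sigma_d$. By (6) and the concavity of $K(x,\cdot)$,

$$P_{N+1}^*\le\frac{2LD}{\sigma_d}+(N+1)\min_{x\in X}K(x,\widehat u)=\frac{2LD}{\sigma_d}+(N+1)\phi(\widehat u).$$

The claim follows, since $2+1-\frac1{\sqrt2}=\frac{6-\sqrt2}2$. ∎

**Corollary 1.** *Under Assumption 1, for all $\mu>0$, $m\ge1$ and $N\ge0$,*

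$$E[\psi(\widehat x)-\phi(\widehat u)]\le\mu\Omega+\frac{(6-\sqrt2)LD}{2(N+1)\sigma_d}+\frac34\cdot\frac{\sqrt{2(N+1)}\,\sigma^2}{mL}.$$

*Proof.* By Lemma 3, for $k\le N$,

$$E[B_k]\le\frac{3(k+1)\sigma^2}{4mM_k}=\frac{3\sqrt{2(k+1)}\,\sigma^2}{4mL}\le\frac{3\sqrt{2(N+1)}\,\sigma^2}{4mL}.$$

Take expectations in Proposition 1, divide by $N+1$, and use $\psi\le\psi_\mu+\mu\Omega$. ∎

It remains to insert the parameters of [6].

**Theorem 1** (stated as Theorem 1 of [6]). *Let Assumption 1 hold and let $N\ge0$. Run Algorithm 1 with*

$$m=\left\lceil\frac{\sqrt2\,\sigma^2\sigma_\omega\sqrt{N+1}}{\|A\|^2\Omega}\right\rceil,\qquad \mu=\frac{\|A\|^2\sqrt{(6-\sqrt2)mD}}{\sqrt{2(N+1)\sigma_d\sigma_\omega}\,\sqrt{m\|A\|^2\Omega+\sqrt{2(N+1)}\,\sigma_\omega\sigma^2}}.\tag{9}$$

*Then*

$$0\le E[\psi(\widehat x)-\phi(\widehat u)]\le\frac{2\|A\|\sqrt{(6-\sqrt2)D\Omega}}{\sqrt{(N+1)\sigma_d\sigma_\omega}}+\frac{(6-\sqrt2)L_fD}{(N+1)\sigma_d}.\tag{10}$$

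*In particular, given $\epsilon>0$, the output is an $\epsilon$-approximate solution of (1), meaning that $E[\psi(\widehat x)-\phi(\widehat u)]\le\epsilon$, when*

$$N+1=\left\lceil\frac{4(6-\sqrt2)D\Omega\|A\|^2}{\sigma_d\sigma_\omega}\cdot\frac1{\epsilon^2}+\frac{2(6-\sqrt2)L_fD}{\sigma_d}\cdot\frac1\epsilon\right\rceil.\tag{11}$$

*Proof.* The gap is nonnegative, as noted in Section 2. Put

$$p:=\Omega+\frac{\sqrt{2(N+1)}\,\sigma_\omega\sigma^2}{m\|A\|^2},\qquad q:=\frac{(6-\sqrt2)\|A\|^2D}{2(N+1)\sigma_d\sigma_\omega}.$$

In Corollary 1, substitute the value (4) of $L$ in the second term, and use $\frac3{4L}\le\mu\sigma_\omega/\|A\|^2$ in the third. This gives

$$E[\psi(\widehat x)-\phi(\widehat u)]\le p\mu+\frac q\mu+\frac{(6-\sqrt2)L_fD}{2(N+1)\sigma_d}.$$

By (9), $p\le2\Omega$ and $\mu=\sqrt{q/p}$. Hence $p\mu+q/\mu=2\sqrt{pq}\le2\sqrt{2\Omega q}$, which is the first term of the bound in (10). This proves (10), even with its second term halved.

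Write the bound in (10) as $\frac\alpha{\sqrt{N+1}}+\frac\beta{N+1}$. Then (11) implies $(N+1)\epsilon^2\ge\alpha^2+2\beta\epsilon$. By the inequality of arithmetic and geometric means,

$$\frac\alpha{\sqrt{N+1}}+\frac\beta{N+1}\le\frac\epsilon2+\frac{\alpha^2+2\beta\epsilon}{2\epsilon(N+1)}\le\epsilon .\qquad∎$$

**Remark 1.** The decisive step is (8). Using exact gradients in $P_k$ costs the accumulated error $\|S_k\|^2$, whose mean may grow like $k$. However, (7) needs only the fraction $1/\sqrt{2(k+1)}$ of the quadratic term supplied by Lemma 1(b), and the cost shrinks by the same factor. It is then of the same order as the cost of the noise in Step 2.

**Remark 2.** In [6] the oracle is also assumed to return unbiased function values. That assumption is not needed here. Proposition 1 holds for arbitrary gradient errors, and Theorem 1 uses only the two moment bounds of Lemma 3.

## 4 A one-dimensional example

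This section is not used in the proof above. It explains why the minimization over $x$ has to precede the expectation. In our notation, the chain of inequalities following (56) in [6] asserts that

$$\min_{x\in X}E\Big[\frac1{N+1}\sum_{k=0}^N\ell_k(x)\Big]\le E[\phi(\widehat u)].\tag{12}$$

It is obtained by substituting for $x$ a minimizer of $K(\cdot,\widehat u)$, which is random. We show that (12) can fail.

Take $X=U=[-1,1]$, $f=0$, $A=1$, $Q=0$, $d(x)=x^2/2$, $\omega(u)=u^2/2$ and $N=1$. Let $\Psi_\mu(x,\xi)=\psi_\mu(x)+\xi x$, where $\xi$ is normal with mean zero and variance $\sigma^2$. The parameters $\mu$ and $m$ are arbitrary, so they may be those in (9). Here $\phi(u)=-|u|$, and $u_\mu(x)$ is the projection of $x/\mu$ onto $[-1,1]$.

We have $x_0=0$ and $\ell_0=0$, and $g_0$ is a centered normal variable. The points $y_0$ and $z_0$ are the projections of $-g_0/M_0$ and $-g_0/(2L)$ onto $[-1,1]$, and $x_1$ is their average. Thus $u_1:=u_\mu(x_1)$ is symmetrically distributed and almost surely nonzero, with $\mu|u_1|\le|x_1|\le1$. Moreover $\ell_1(x)=u_1x-\frac\mu2u_1^2$ and $\widehat u=u_1/2$. For every fixed $x\in X$,

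$$E\Big[\frac{\ell_0(x)+\ell_1(x)}2\Big]=-\frac\mu4E[u_1^2]\ge-\frac14E[|u_1|]>-\frac12E[|u_1|]=E[\phi(\widehat u)],$$

which contradicts (12). The inequality is true with the minimum inside the expectation, and Proposition 1 needs it only in that pathwise form.

## 5 Concluding remarks

We have proved the convergence theorem of the MSNS method with its original parameters and constants, for every $N\ge0$. One lemma on linearly perturbed minimizers yields the smoothing inequality and controls both subproblems of the algorithm. A telescoping sum then bounds the duality gap along each sample path, and the theorem follows from two second-moment estimates.
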